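# Communication-Optimal Split Finding for Every Finite Split Family and Every Network, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training of gradient boosting decision trees (GBDT) repeatedly asks which candidate split is best correlated with the current gradients. We determine the randomized communication cost of this step for every finite family $\mathcal F$ of splits and every connected network of $k$ nodes. The result is tight up to factors polylogarithmic in $k$, $|\mathcal F|$ and $1/\varepsilon$, and an additive term nearly linear in $k$. The partition of the data is worst-case, and the allowed error is a sufficiently small fraction $\varepsilon$ of the known total gradient weight. The cost is
$$\max_{2\le j\le \min(k,\,\varepsilon^{-2})}\ \tau(j)\,H(\varepsilon\sqrt j),$$
where $\tau(j)$ is the number of links needed to connect the worst $j$ nodes, and $H(\delta)$ is the optimal size in bits of a single-machine summary with error $\min(\delta,1/3)$. At the same cost one can estimate the scores of all splits. Thus, for every family, finding one good split is essentially as hard as summarizing them all.

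## 1 Introduction

GBDT [2] grows each tree by searching a family of candidate splits for one that fits the gradients. When the data instances are spread over $k$ machines, this search requires communication. Huang and Yi [1] reduce its cost with two tools, gradient-weighted sampling and an unbiased weighted quantile summary. Independent unbiased errors cancel, so each machine may use a summary that is $\sqrt k$ times coarser than the target accuracy. The cost per feature drops from $k/\varepsilon$ to about $\sqrt k/\varepsilon$.

This leaves three questions. Is the saving special to thresholds on a line? Could an interactive search find the best split with much less communication than a summary of all splits? How do the answers depend on the network?

We answer all three for finite split families, small additive error and worst-case partitions. Our bounds hold up to polylogarithmic factors and an additive term nearly linear in $k$. Local computation is not restricted.

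- **A universal protocol.** Weighted sampling and random signs make the errors of an optimal deterministic summary cancel, for any family and on any network.
- **A matching lower bound.** It allows unlimited interaction, and it holds even for testing whether any split has a noticeable score.
- **Explicit rates.** Consider linear splits on a fixed number $r$ of $d$ features, each taking at least $2/\varepsilon$ values. With a central coordinator, the cost is $\min\{d/\varepsilon^2,\ k^{1/(r+1)}(d/\varepsilon)^{2r/(r+1)}\}$. For $r=1$, the better of the two tools of [1] is therefore optimal.

## 2 Related Work

XGBoost [3] uses a deterministic weighted quantile summary. Randomized quantile protocols are known for routing trees [4], and for weighted data in the flat and binary all-reduce models [1]. Random halving also underlies the mergeable summaries of [5].

The closest general result is by Z. Huang and Yi [6], who bound the communication of distributed $\varepsilon$-approximations in terms of the discrepancy of a range space. An $\varepsilon$-approximation consists of data points, and a point with many features is expensive to send. Our characterization counts bits on both sides. It also covers every topology, and the task of finding just one good range.

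The communication cost of learning is studied in [7, 8]. Ta and Vu [9] give nearly tight streaming bounds for threshold splits on one feature. Gopalan et al. [10] use debiasing for a different two-party estimation problem.

Removing bias by a telescoping sum is the idea of unbiased multilevel Monte Carlo [11]. Our lower bound uses the hide-and-seek problem [12, 13], the gap-$\ell_\infty$ problem [14], and averaging over cuts of a network as in [15].

## 3 Split Finding

Let $\mathcal F$ be a family of $Q$ functions $f:X\to\{-1,0,1\}$, not all zero. These may be thresholds, oblique splits, conjunctions, or small classification trees. A dataset consists of instances $x_i\in X$ with real gradients $g_i$. As in [1], the total weight $W=\sum_i|g_i|$ is known to all nodes. We scale it to $1$.

**Definition 1.** Let $\phi(x)=(f(x))_{f\in\mathcal F}$. The *profile* of a dataset is $u=\sum_i g_i\phi(x_i)$, and the *score* of $f$ is $|u(f)|$. The set of all profiles is
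$$K=\operatorname{conv}\{\pm\phi(x):x\in X\}.$$
For $\delta\le1/3$, let $H(\delta)$ be the least integer $b$ such that $2^b$ balls of radius $\delta$ cover $K$ in the maximum norm $\|\cdot\|$. For $\delta>1/3$, put $H(\delta)=H(1/3)$.

Thus $H(\delta)\ge1$ is the optimal size of a summary of one dataset. For a $\pm1$-valued split, the gain from a least-squares fit of the gradients by a multiple of $f$ is proportional to $u(f)^2$. Corollary 1 treats the regularized variance gain.

The dataset is partitioned arbitrarily over a known connected graph with $k\ge2$ nodes, one of which is the root. Nodes may be empty. A protocol may use shared randomness, and runs in synchronous rounds with at least one bit sent somewhere in each round. Its cost is the worst-case number of bits sent, summed over all links. The root must solve one of the following tasks with probability at least $0.9$.

- **Summary.** Output $\tilde u$ with $\|\tilde u-u\|\le\varepsilon$.
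- **Best split.** Output $f$ with $|u(f)|\ge\|u\|-\varepsilon$.
- **Test.** Distinguish $\|u\|\le\varepsilon$ from $\|u\|\ge A\varepsilon$.

Let $\tau(j)$ be the maximum, over all sets of $j$ nodes, of the number of links in a smallest tree connecting them. Define
$$\kappa=\min(k,\lfloor\varepsilon^{-2}\rfloor),\qquad \Psi=\max_{2\le j\le\kappa}\tau(j)\,H(\varepsilon\sqrt j).$$
The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides fixed powers of $\log(kQ/\varepsilon)$. It hides no dependence on $|X|$ or on the number of instances. We write $\Lambda=\ln(200Q)$.

**Theorem 1.** *Fix a constant $A\ge5$ and let $\varepsilon\le10^{-4}/A$. For every finite family $\mathcal F$ and every connected network, the optimal cost $C$ of each of the three tasks satisfies*
$$C+k=\tilde\Theta(\Psi+k).$$

A summary with error $\varepsilon/2$ solves all three tasks, so Theorem 2 gives the upper bound. Theorem 3 gives the lower bound.

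Both proofs use the following fact. If $j\ge2$ nodes are pairwise at distance at least $\rho$, then
$$j\rho\le2\tau(j)\le2k. \tag{1}$$
Indeed, a closed walk around a tree connecting them visits them all and uses each link twice.

## 4 Gradient Summary

### 4.1 Basic Summary

We first show that every family has an unbiased summary of nearly optimal size. Call a random variable $Z$ *$a$-subgaussian* if $\mathsf E e^{tZ}\le e^{a^2t^2/2}$ for all real $t$.

**Lemma 1.** *Let $\delta\le1/3$ and $L=\lceil2\log_2(1/\delta)\rceil$. Every $u\in K$ has a random encoding in $2LH(\delta)$ bits whose decoding $Z$ satisfies $\mathsf EZ=u$. Each coordinate of $Z-u$ is $(L+1)\delta$-subgaussian.*

*Proof.* Let $S$ map each point of $K$ to a nearest center of an optimal $\delta$-cover. Draw independent, identically distributed vectors $Y_1,\dots,Y_{2^L}$ from $\{\pm\phi(x)\}$ with mean $u$. Let $\bar Y_l$ be the average of the first $2^l$ vectors, and $\bar Y_l'$ the average of the next $2^l$.

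Send $S(\bar Y_l)$ and $S(\bar Y_l')$ for $0\le l<L$. The vector $Y_1=\bar Y_0$ has integer entries, so rounding $S(\bar Y_0)$ recovers it exactly. Decode as
$$Z=Y_1+\frac12\sum_{l=0}^{L-1}\big(S(\bar Y_l')-S(\bar Y_l)\big).$$
Since $\bar Y_l$ and $\bar Y_l'$ have the same distribution, $\mathsf EZ=u$.

Without $S$, the right-hand side telescopes to $\bar Y_L$. Hence each coordinate of $Z-\bar Y_L$ has mean zero and magnitude at most $L\delta$, and is $L\delta$-subgaussian. Each coordinate of $\bar Y_L-u$ is $2^{-L/2}$-subgaussian, and $2^{-L/2}\le\delta$. By Hölder's inequality, the two parameters add. ∎

**Lemma 2.** *For $0<\eta\le\delta\le1/3$,*
$$H(\eta)=O\big((\delta/\eta)^2\,\Lambda\log^3(1/\delta)\big)\cdot H(\delta).$$

*Proof.* Average $\lceil2\Lambda(L+1)^2\delta^2/\eta^2\rceil$ independent copies of $Z$. By the subgaussian tail bound and a union bound, the average is within $\eta$ of $u$ with positive probability. The possible averages therefore form an $\eta$-cover of $K$. ∎

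In particular, improving the accuracy by a polylogarithmic factor increases $H$ by only a polylogarithmic factor.

For repeated merging we need a summary that stays inside $K$. Given $\delta>0$, take an optimal cover of radius $\min(\delta/2,1/3)$ and replace each center by a point of $K$ in its ball. From each pair $\pm z\ne0$, choose one vector and map it to a nearest such point. Extend the map by oddness. This gives $S_\delta:K\to K$ with
$$\|S_\delta(z)-z\|\le\delta,\qquad S_\delta(-z)=-S_\delta(z).$$
Its values can be written in $H(\delta/2)+2$ bits.

### 4.2 Distributed Protocols

#### 4.2.1 General Network

The map $S_\delta$ may be biased, but its error has mean zero whenever its input is symmetrically distributed. We therefore write the sampled profile as a sum of logarithmically many sums with independent random signs.

Let $T=\lceil\log_2k\rceil$ and let $V_0$ be the set of all nodes. Let $V_{h+1}$ be a maximal subset of $V_h$ that contains the root and has pairwise distances at least $2^{h+1}$. Then $V_T$ contains only the root. Each $v\in V_h$ has a *parent* in $V_{h+1}$ at distance less than $2^{h+1}$, possibly $v$ itself.

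Fix a constant $c\in(0,1]$ and set
$$s=\Big\lceil\frac{10\Lambda}{(c\varepsilon)^2}\Big\rceil,\qquad R=\lceil\log_2(100s)\rceil,\qquad \eta=\frac{c\varepsilon}{2RT\sqrt{200R\ln(200QRT)}}.$$

**The protocol.**

**(1)** Each instance independently creates $\lfloor s|g_i|\rfloor$ or $\lceil s|g_i|\rceil$ tokens, with expectation $s|g_i|$. Each of its tokens $t$ carries the vector $y_t=\operatorname{sign}(g_i)\phi(x_i)$. Let $\mathcal S_0$ be the set of all tokens.

**(2)** At level $l=0,\dots,R-1$, each token $t\in\mathcal S_l$ draws a fair sign $\xi_{t,l}$. Those that draw $-1$ form $\mathcal S_{l+1}$. Put $W_l=2^l|\mathcal S_l|/s$. The nodes count tokens over a spanning tree, capping counts at $100Rs+1$. They skip every level with $W_l>100R$.

**(3)** Each remaining level $l$ is aggregated separately. A node $v$ starts with the number $n_v$ of its tokens in $\mathcal S_l$, and the average $z_v\in K$ of their vectors $\xi_{t,l}y_t$. In stage $h=0,\dots,T-1$, each $v\in V_h$ sends $n_v$ to its parent. If $n_v>0$, it also sends $S_{\delta_v}(z_v)$, where
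$$w_v=2^ln_v/s,\qquad \delta_v=\eta/\sqrt{w_v}.$$
The parent adds the counts and takes the count-weighted average of the vectors, which again lies in $K$. Empty averages are zero.

**(4)** If $z^{(l)}$ is its final vector at level $l$, the root outputs $\tilde u=\sum_lW_lz^{(l)}$.

**Theorem 2.** *For $\varepsilon\le1/2$, the protocol sends $\tilde O(\Psi+k)$ bits, and $\|\tilde u-u\|\le c\varepsilon$ with probability at least $0.96$.*

*Proof.* We begin with the error. Each coordinate of $\frac1s\sum_ty_t-u$ is a sum of independent centered terms of magnitude at most $1/s$, with total variance at most $1/s$. By Bernstein's inequality,
$$\mathsf P\Big(\Big\|\frac1s\sum_ty_t-u\Big\|>\frac{c\varepsilon}2\Big)\le2Qe^{-s(c\varepsilon)^2/10}\le0.01.$$

We have $\mathsf EW_l=1$ and $\mathsf E|\mathcal S_R|\le0.01$. So, except with probability $0.02$, no level is skipped and $\mathcal S_R$ is empty. A token that first draws $+1$ at level $a$ has $\sum_{l\le a}2^l\xi_{t,l}=2^a-(2^a-1)=1$. Hence, when $\mathcal S_R$ is empty,
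$$\frac1s\sum_ty_t=\sum_{l<R}\frac{2^l}s\sum_{t\in\mathcal S_l}\xi_{t,l}y_t. \tag{2}$$

The difference between $W_lz^{(l)}$ and the $l$-th term of (2) is $\sum_hE_{l,h}$, where
$$E_{l,h}=\sum_{v\in V_h,\ n_v>0}w_v\big(S_{\delta_v}(z_v)-z_v\big)$$
is evaluated in stage $h$.

Fix $l$ and $h$, and condition on a set $\mathcal S_l$ with $W_l\le100R$. This fixes all counts and accuracies at level $l$, while the signs $\xi_{t,l}$ remain independent and fair. By induction on the stage, the vectors $z_v$ for $v\in V_h$ are odd functions of disjoint sets of these signs. The terms of $E_{l,h}$ are therefore independent and centered.

The term of $v$ has norm at most $\eta\sqrt{w_v}$, and $\sum_vw_v=W_l$. By Hoeffding's inequality,
$$\mathsf P\Big(\|E_{l,h}\|>\frac{c\varepsilon}{2RT}\Big)\le2Q\exp\Big(-\frac{(c\varepsilon/(2RT))^2}{200R\eta^2}\Big)=\frac1{100RT}.$$
A union bound proves the error guarantee.

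We now count bits. Step (2) costs $\tilde O(k)$. In step (3), fix a level and a stage. We may assume $|V_h|\ge2$, since otherwise no link is used. By (1), sending the counts costs $\tilde O(2^h|V_h|)=\tilde O(k)$.

Order the nonempty nodes of $V_h$ by decreasing weight. There are at most $\min(k,100Rs)=\tilde O(\kappa)$ of them. The $j$-th has $w_v\le100R/j$, and so $\delta_v=\tilde\Omega(\varepsilon\sqrt j)$. Put $j'=\min(\max(j,2),\kappa)$. Then $2\le j'\le\min(2j,|V_h|)$ and $j=\tilde O(j')$.

By Lemma 2, the message of this node has $\tilde O(H(\varepsilon\sqrt{j'}))$ bits. By (1), it crosses fewer than $2^{h+1}\le4\tau(j')/j'$ links. Its cost is thus $\tilde O(\Psi/j)$. Summing over $j$, the stages and the levels gives $\tilde O(\Psi)$. ∎

#### 4.2.2 Flat and All-Reduce Models

In a star or a complete binary tree, $\tau(j)=\tilde\Theta(j)$. By Lemma 2, the term $j=\kappa$ is the largest up to logarithmic factors:
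$$\Psi=\tilde\Theta\big(\kappa\,H(\varepsilon\sqrt\kappa)\big). \tag{3}$$
For $k\le\varepsilon^{-2}$, this is the cost of one summary per node at accuracy $\varepsilon\sqrt k$. So the rule used in [1] for quantiles holds for every family.

**Individual communication cost.** In the binary tree, let stage $h$ instead consist of the nodes at height $h$ sending to their tree parents. Each parent merges these messages with its own tokens. The senders in one stage have disjoint subtrees, and each message crosses one link, so the proof above still applies. Every node now sends $\tilde O(H(\varepsilon))$ bits, however unevenly the data are partitioned.

## 5 Lower Bound

### 5.1 A Cube of Small Profiles

The obstacle to a bound for best split is interference. A hard instance placed on some splits could be masked by another split with a larger score. We therefore need a large cube of profiles that are small on *every* split.

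Let $N(P,\rho)$ be the number of balls of radius $\rho$ needed to cover $P$. The set $P$ *shatters* coordinates $f_1,\dots,f_m$ with margin $\gamma$ if there are numbers $t_i$ with the following property. For every $\sigma\in\{\pm1\}^m$, some $y_\sigma\in P$ satisfies $\sigma_i(y_\sigma(f_i)-t_i)\ge\gamma$ for all $i$.

**Lemma 3** (Alon et al. [16]; see [17, Theorem 12.8]). *If $P\subseteq[-\rho,\rho]^Q$ shatters at most $m$ coordinates with margin $\rho/16$, then $\log N(P,\rho/4)=O(m\log^2(2Q))$.*

**Lemma 4.** *For $\delta\le1/3$, there are $m=\Omega\big(H(\delta)/(\Lambda^2\log(1/\delta))\big)$ splits $f_1,\dots,f_m$ and an odd map $\psi:\{\pm1\}^m\to K$ such that*
$$\|\psi(\sigma)\|\le\delta,\qquad \psi(\sigma)(f_i)=\delta\sigma_i/16.$$

*Proof.* Let $K_\rho=K\cap[-\rho,\rho]^Q$. Since $K$ is convex and symmetric, its intersection with any ball of radius $\rho$ lies in a translate of $2K_\rho$. Hence
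$$N(K,\rho/2)\le N(K,\rho)\,N(K_\rho,\rho/4).$$
Apply this with $\rho=2\delta,4\delta,\dots$ until $\rho\ge1$, where $N(K,\rho)=1$. For one of these radii, $\log N(K_\rho,\rho/4)=\Omega(H(\delta)/\log(1/\delta))$. By Lemma 3, $K_\rho$ shatters the required number $m$ of coordinates with margin $\rho/16$.

The vectors $(y_\sigma-y_{-\sigma})/2$ lie in $K_\rho$. They show that the projection of $K_\rho$ on these coordinates has support function at least $\rho\|a\|_1/16$ in each direction $a$. This projection is compact and convex, so it contains $[-\rho/16,\rho/16]^m$.

As $(\delta/\rho)K_\rho\subseteq K_\delta$, each vector $\delta\sigma/16$ has a preimage in $K_\delta$. Choose opposite preimages for $\sigma$ and $-\sigma$. ∎

### 5.2 Blackboard Model

In this model all players see every message, and each bit is charged once. We use two known results.

**Lemma 5** (Bar-Yossef et al. [14]). *Two players hold $a,a'\in\{0,\dots,D\}^m$, where $D\ge2$. Distinguishing $\|a-a'\|\le1$ from $\|a-a'\|=D$, with any fixed error probability below $1/4$, requires $\Omega(m/D^2)$ bits.*

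Shared randomness saves at most $O(\log(mD))$ bits here, by Newman's theorem [18]. This is absorbed in our logarithmic factors.

**Lemma 6** (Bonami Inequality [19]). *For independent fair signs $\xi_i$, real coefficients $c_J$ and $p\ge2$,*
$$\Big(\mathsf E\Big|\sum_Jc_J\prod_{i\in J}\xi_i\Big|^p\Big)^{2/p}\le\sum_J(p-1)^{|J|}c_J^2.$$

**Lemma 7.** *Let $A$ and $\varepsilon$ be as in Theorem 1, and let $2\le j\le\kappa$. A blackboard protocol for $j$ players that solves the test with error at most $0.11$ costs $\tilde\Omega(jH(\varepsilon\sqrt j))$ bits.*

*Proof.* Let $C$ be the cost, including the announced answer. Put $\gamma=\sqrt{2\Lambda/j}$ and $\beta=(16A+1)\gamma$.

**Many players: $\beta\le1/2$.** Apply Lemma 4 with $\delta=\varepsilon/\gamma$. Since $2\Lambda>9$, we have $\delta\le\varepsilon\sqrt j/3\le1/3$. Thus $m=\tilde\Omega(H(\varepsilon\sqrt j))$.

Player $v$ receives $\sigma_v\in\{\pm1\}^m$ and builds data of weight $1/j$ contributing $\psi(\sigma_v)/j$ to $u$. Under the distribution $\mathsf P_0$, all signs are independent and fair. Under $\mathsf P_i$, the signs $\sigma_{1i},\dots,\sigma_{ji}$ instead have mean $\beta$.

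Under $\mathsf P_0$, the vectors $\psi(\sigma_v)$ are centered because $\psi$ is odd. By Hoeffding's inequality, $\|u\|>\varepsilon$ has probability at most $2Qe^{-j\gamma^2/2}=0.01$. Under $\mathsf P_i$, with probability at least $0.99$,
$$u(f_i)\ge\delta(\beta-\gamma)/16=A\varepsilon.$$
So the transcript distributions under $\mathsf P_0$ and $\mathsf P_i$, with all coins included, have total variation distance at least $0.76$. By Pinsker's inequality, their divergence $\mathrm{KL}_i=\mathrm{KL}(\mathsf P_0\,\|\,\mathsf P_i)$ is at least $1$.

What remains is the hide-and-seek bound of [12, 13], for which we include a short proof. Fix the coins. The inputs producing a transcript $\pi$ form a product set $B_1\times\dots\times B_j$. Let $a_{vi}$ be the average of coordinate $i$ over $B_v$. Then
$$\frac{\mathsf P_i(\pi)}{\mathsf P_0(\pi)}=\prod_v(1+\beta a_{vi}),\qquad \mathsf E_0a_{vi}=0.$$
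Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the divergence is at most $\beta^2\sum_v\mathsf E_0a_{vi}^2$.

Subadditivity of entropy and Pinsker's inequality give $\sum_ia_{vi}^2\le2\ln(2^m/|B_v|)$. Hence $\sum_{v,i}a_{vi}^2\le2\ln(1/\mathsf P_0(\pi))$, and the expectation of this quantity is at most $2C$. Averaging over the coins,
$$m\le\sum_i\mathrm{KL}_i\le2\beta^2C.$$
Thus $C=\Omega(jm/\Lambda)$, as required.

**Few players: $\beta>1/2$.** Now $j=O(\Lambda)$, so it suffices to prove $C=\tilde\Omega(H(\varepsilon))$ when only two players hold data. Apply Lemma 4 with $\delta=3200A\varepsilon\le1/3$. By Lemma 2, $m=\tilde\Omega(H(\varepsilon))$.

Extend $\psi$ multilinearly to $[-1,1]^m$. Each value of the extension is a convex combination of the original values. So $\psi(z)\in K$, $\|\psi(z)\|\le\delta$ and $\psi(z)(f_i)=\delta z_i/16$.

Take an instance $a,a'$ of Lemma 5 with $D=\lceil6\delta\sqrt\Lambda/\varepsilon\rceil=O(\sqrt\Lambda)$. The players share independent uniform angles $\theta_i$ and fair signs $\xi_i$. They compute, respectively,
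$$\alpha_i=\tfrac12\cos(\theta_i+\xi_i\pi a_i/D),\qquad \alpha_i'=\tfrac12\cos(\theta_i+\xi_i\pi a_i'/D).$$
Each builds data of weight $1/2$, so that $u=\frac12(\psi(\alpha)-\psi(\alpha'))$.

Suppose $|a_i-a_i'|=D$ for some $i$. Then $\alpha_i'=-\alpha_i$ and $u(f_i)=\delta\alpha_i/16$. With probability at least $0.99$ we have $|\alpha_i|\ge1/200$, and hence $\|u\|\ge A\varepsilon$.

Suppose instead that $\|a-a'\|\le1$. Condition on the midpoint angles $\theta_i+\xi_i\pi(a_i+a_i')/(2D)$ modulo $2\pi$, which are independent of $\xi$. The cosine addition formula gives fixed numbers $b_i,e_i$ with
$$\alpha_i=b_i+\xi_ie_i,\qquad \alpha_i'=b_i-\xi_ie_i,\qquad |b_i|\le\tfrac12,\qquad |e_i|\le1/D.$$

Fix any $f\in\mathcal F$ and write $\psi(b+z/2)(f)=\sum_Jc_J\prod_{i\in J}z_i$. This polynomial is bounded by $\delta$ on $\{\pm1\}^m$, so $\sum_Jc_J^2\le\delta^2$. Moreover,
$$u(f)=\sum_{|J|\text{ odd}}c_J\prod_{i\in J}2e_i\xi_i.$$
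Since $4\Lambda/D^2\le1$, Lemma 6 with $p=\Lambda$ gives
$$(\mathsf E|u(f)|^\Lambda)^{1/\Lambda}\le2\delta\sqrt\Lambda/D\le\varepsilon/3.$$
By Markov's inequality and a union bound, $\mathsf P(\|u\|>\varepsilon)\le Q\,3^{-\Lambda}<0.01$.

The test therefore solves the problem of Lemma 5 with error at most $0.12$. Thus $C=\tilde\Omega(m/D^2)=\tilde\Omega(H(\varepsilon))$. ∎

### 5.3 General Network

**Theorem 3.** *Under the assumptions of Theorem 1, every protocol of cost $C$ for any of the three tasks satisfies $C+k=\tilde\Omega(\Psi)$.*

*Proof.* A summary solves the test, since $A\ge5$. A best split $f$ does so with $\tilde O(k)$ extra bits. The root broadcasts $f$, and the nodes add their shares of $u(f)$ over a spanning tree, each rounded to a multiple of $\varepsilon/k$. The sum has magnitude at most $2\varepsilon$ in one case and at least $3\varepsilon$ in the other.

It thus suffices to consider the test. We may assume $C\le\Psi$. Since $H(\delta)=O(Q\log(1/\delta))$ for $\delta\le1/3$, this gives $\log C=\tilde O(1)$.

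First we choose well-separated nodes. Let $j$ attain the maximum in $\Psi$, and take $j$ nodes attaining $\tau(j)$. Order them so that each $v_i$ is a remaining node farthest from its predecessors, at distance $\rho_i$. Then $v_1,\dots,v_i$ are pairwise at distance at least $\rho_i$, and $\tau(j)\le\sum_{i=2}^j\rho_i$. So for some $i\ge2$, with $\rho=\rho_i$,
$$i\rho\ge\tau(j)/\ln j.$$

Place data only at $v_1,\dots,v_i$. Choose an integer $t\in[0,\rho/2)$ uniformly, using shared randomness. The balls of radius $t$ around these nodes are disjoint. Call a link *cut* if it leaves one of the balls. A cut link has an endpoint at distance exactly $t$ from $\{v_1,\dots,v_i\}$, so each link is cut for at most two values of $t$. The expected number of bits on cut links is therefore at most $4C/\rho$.

Now let $i$ blackboard players simulate one ball each. The first also simulates all nodes outside the balls. Each player posts the next round in which it would send over a cut link if it received nothing further. The players with the earliest such round post their messages and the names of the links. They and the recipients then update their posted rounds. When no messages remain, the player holding the root announces the answer.

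There are at most $C$ rounds, so the expected cost of this simulation is $\tilde O(i+C/\rho)$. By (1), this is $\tilde O((C+k)/\rho)$. Stopping at $100$ times this bound adds at most $0.01$ to the error. Lemma 7 now gives
$$C+k=\tilde\Omega\big(\rho\, i\,H(\varepsilon\sqrt i)\big)=\tilde\Omega\big(\tau(j)H(\varepsilon\sqrt j)\big),$$
because $i\le j$ and $H$ is nonincreasing. ∎

The result also covers a regularized variance gain. Suppose the splits are $\{0,1\}$-valued and include the constant function $\mathbf 1$. Suppose also that the number $n$ of instances is known. Let $\nu(f)$ be the fraction of instances with $f=1$, and define
$$V_\lambda(f)=\frac{u(f)^2}{\nu(f)+\lambda}+\frac{(u(\mathbf 1)-u(f))^2}{1-\nu(f)+\lambda}.$$
For $\lambda=0$, this is the variance gain used in [1], in units of $(W/n)^2$.

**Corollary 1.** *In this setting, fix $\lambda>0$ and let $\varepsilon$ be sufficiently small in terms of $\lambda$. The optimal cost $C$ of maximizing $\sqrt{V_\lambda}$ to additive error $\varepsilon$ satisfies $C+k=\tilde\Theta(\Psi+k)$.*

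*Proof.* The vector $\nu$ is the profile obtained by giving every instance weight $1/n$. The function $\sqrt{V_\lambda(f)}$ is Lipschitz in $(u(f),u(\mathbf 1),\nu(f))\in[-1,1]^2\times[0,1]$. So two runs of Theorem 2 with small $c$ suffice, with the estimates clipped to these ranges.

Conversely, $\sqrt{V_\lambda(f)}$ is within constant factors of $\max(|u(f)|,|u(\mathbf 1)|)$. Given a near-maximizer $f$, estimate these two scores as in Theorem 3. This solves the test for a sufficiently large constant $A=A(\lambda)$. Knowing $n$ does not help, because by Carathéodory's theorem each player in Lemma 7 can use exactly $Q+1$ instances. ∎

## 6 Axis-Parallel and Oblique Splits

Theorem 1 reduces the distributed problem to computing $H$. We do so for a basic family. Fix a constant $r\ge1$, let $d\ge r$, and let $X=[U]^d$. Let $\mathcal F_r$ consist of the indicators of halfspaces that involve at most $r$ features. Then $\log Q=O(\log(dU))$. Constants in this section may depend on $r$.

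The next lemma is a form of Alexander's discrepancy bound [20].

**Lemma 8.** *Let $w:[M]^r\to\mathbb R$ have sum of magnitude at most $\Delta$ on every halfspace. Then $\|w\|_2^2=O(M\Delta^2)$.*

*Proof.* Fix a nonzero smooth radial function $b$ supported in the ball of radius $1/3$, and let $b_1$ be its one-dimensional marginal. Put $F=\sum_xw(x)\,b(\cdot-x)$, so that $\|F\|_2=\|b\|_2\|w\|_2$.

The marginal $F_\theta$ of $F$ in a unit direction $\theta$ is the convolution of $b_1'$ with $t\mapsto\sum_{\langle\theta,x\rangle\le t}w(x)$. Hence $F_\theta$ and its $r$-th derivative are $O(\Delta)$ everywhere. Both vanish outside an interval of length $O(M)$.

The Fourier transforms satisfy $\hat F(t\theta)=\hat F_\theta(t)$. Plancherel's theorem in polar coordinates, together with $t^{r-1}\le1+t^{2r}$, gives
$$\|F\|_2^2=O\Big(\sup_\theta\big(\|F_\theta\|_2^2+\|F_\theta^{(r)}\|_2^2\big)\Big)=O(M\Delta^2).\qquad∎$$

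**Theorem 4.** *For $\mathcal F_r$ with $\delta\le1/3$ and $U\ge2/\delta$, up to factors polylogarithmic in $dU$,*
$$H(\delta)=\tilde\Theta\big(\min\{d/\delta^2,\ (d/\delta)^{2r/(r+1)}\}\big).$$

*Proof.* Put $p=(d^{r-1}\delta^2)^{1/(r+1)}\ge\delta$. Then
$$(d/p)^r=dp/\delta^2=(d/\delta)^{2r/(r+1)}.$$

**Upper bound.** Let $\mu$ be the distribution that picks instance $i$ with probability $|g_i|$. A sample of $O(\Lambda/\delta^2)$ signed instances gives the bound $\tilde O(d/\delta^2)$. This is the smaller term when $p\ge1$, so assume $p<1$.

By Haussler's packing lemma [21, 22], a family of halfspaces in $\mathbb R^r$ that pairwise disagree with probability more than $p$ has size $O(p^{-r})$, under any distribution. So there is a set $\mathcal N$ of $O((d/p)^r)$ splits such that every $f$ has $\mu(f\ne f')\le p$ for some $f'\in\mathcal N$. Store these splits, and their values $u(f')$ to accuracy $\delta/2$.

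Also store $O(p\Lambda/\delta^2)$ signed instances drawn from $\mu$. By the Chernoff and Bernstein inequalities, some such sample satisfies the following for all pairs $f,f'$.

- If $\mu(f\ne f')\le p$, they disagree on at most a $2p$ fraction of the sample.
- If $\mu(f\ne f')>4p$, they disagree on more than a $2p$ fraction.
- If $\mu(f\ne f')\le4p$, the sample estimates $u(f)-u(f')$ within $\delta/2$.

Given $f$, the decoder picks the $f'\in\mathcal N$ that is closest to $f$ on the sample. It adds the estimated difference to the stored value of $u(f')$. The error is at most $\delta$, and the size is $\tilde O((d/p)^r+dp/\delta^2)$.

**Lower bound.** Let $a\le d/r$ be a power of two, let $\mathsf H$ be an $a\times a$ Hadamard matrix, and let $M\le U/2$ be a positive integer. Take $r$ disjoint blocks of features. The first has $d_1=\lfloor d/r\rfloor$ features and the others have $a$ each. Unused features are constant.

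Create $n=M^ra^{r-1}$ instances, each with gradient $1/n$. Index them by $c\in[M]^r$ and $z=(z_2,\dots,z_r)\in[a]^{r-1}$. Feature $i$ of block $b$ equals $2c_b$ or $2c_b-1$, according as a certain sign is $+1$ or $-1$. For $b\ge2$ this sign is $\mathsf H(z_b,i)$. For $b=1$ it is a free sign $\sigma(i,c,z)$.

Choose $2^{\Omega(dn)}$ arrays $\sigma$ that pairwise differ in at least a quarter of their entries, and fix two of them, $\sigma$ and $\sigma'$. Project both datasets on features $i_1,\dots,i_r$, one from each block. Let $w$ be the difference of their counting functions on $[2M]^r$. The sum of $(-1)^{x_1+\dots+x_r}w(x)$ over the $2^r$ points of cell $c$ is
$$\sum_z(\sigma-\sigma')(i_1,c,z)\prod_{b\ge2}\mathsf H(z_b,i_b).$$

Square this expression, sum over $c$, and average over $i_1,\dots,i_r$. By orthogonality, the result is $\|\sigma-\sigma'\|_2^2/d_1\ge n$. Hence some projection has $\|w\|_2^2\ge2^{-r}n$. By Lemma 8, the two profiles are at distance $\Omega(1/\sqrt{nM})$. So there is a constant $c_0\in(0,1]$ such that
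$$M^{r+1}a^{r-1}\le c_0\delta^{-2}\quad\Longrightarrow\quad H(\delta)=\Omega(dM^ra^{r-1}).$$

It remains to choose $a$ and $M$. Let $a_0$ be the largest power of two not exceeding $d/r$.

- If $a_0^{r-1}\le c_0\delta^{-2}$, take $a=a_0$ and the largest $M$ satisfying the condition. Then $M=\Theta(1/p)$ and $M\le1/\delta$, giving $\Omega((d/p)^r)$.
- If $1\le c_0\delta^{-2}<a_0^{r-1}$, take $M=1$ and the largest admissible $a$, giving $\Omega(d/\delta^2)$.
- Otherwise $\delta=\Omega(1)$. Then $H(\delta)\ge d$, because the points of $\{1,2\}^d$ have distinct integer profiles. ∎

Combining Theorem 1, equation (3) and Theorem 4 gives the explicit rate.

**Corollary 2.** *Let $\varepsilon$ be as in Theorem 1 and let $U\ge2/\varepsilon$. On a star or a complete binary tree, the optimal cost $C$ of each of the three tasks for $\mathcal F_r$ satisfies*
$$C+k=\tilde\Theta\Big(k+\min\Big\{\frac d{\varepsilon^2},\ k^{\frac1{r+1}}\Big(\frac d\varepsilon\Big)^{\frac{2r}{r+1}}\Big\}\Big).$$

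**Remark.** For $r=1$, the two terms of the minimum are the costs of sending a weighted sample and of running the quantile protocol of [1] on every feature. No interactive method improves on the better of them by more than logarithmic factors.

Theorem 1 is informative when $\log|\mathcal F|$ is small, as it is here. It gives little for exponentially large families, such as dense oblique splits. The protocol treats $S_\delta$ as a black box, and we do not claim that an optimal $S_\delta$ can be computed efficiently for every family.
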